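# The labelled quantum perceptron at small threshold: capacity and random-matrix edge laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Comment arXiv:2506.18431 introduces a Gardner volume for a quantum perceptron with random labels. The volume vanishes at threshold $\kappa=0$, while its replica-symmetric capacity tends to 2, with infinite slope, as $\kappa\to0$. In this note I resolve this singular point, for real Gaussian inputs, spherical weights in dimension $m$, a number of patterns $O(m)$, and a margin that is at most a fixed fraction (less than one) of the threshold. If $m+k$ labels are negative, the probability of storing the patterns follows the hard-edge law of real Wishart matrices for fixed $k\ge0$, and the Tracy–Widom law for $1\ll k\le m^{3/4}/\log^8m$. For small fixed $\kappa$, the replica-symmetric capacity is exact through order $\kappa$. It exceeds the true one by an amount of order $\kappa^{3/2}$, up to a logarithmic factor.

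## I. Introduction

For the quantum perceptron of [2], Pastore [1] proposes the Gardner volume

$$
V'=\int_{\mathbf w}\prod_{\mu=1}^p\theta\Big[\sigma^\mu\Big(\tfrac1m|\mathbf i^\mu\cdot\mathbf w|^2-\kappa\Big)-\kappa'\Big]\rho(\mathbf w),
$$

with labels $\sigma^\mu=\pm1$, threshold $\kappa$ and margin $\kappa'\ge0$. Throughout, the inputs $\mathbf i^\mu\in\mathbb R^m$ are independent standard Gaussian vectors, $\rho$ is uniform on $|\mathbf w|^2=m$, and $\kappa_\pm=\kappa\pm\kappa'$. For fair random labels, the replica-symmetric (RS) capacity computed in [1] can be written, with $Z$ standard normal, as

$$
\alpha_{\rm RS}=\frac{2}{\mathbb E(|Z|-\sqrt{\kappa_-})_+^2+\mathbb E(\sqrt{\kappa_+}-|Z|)_+^2}. \tag{1}
$$

Reference [1] observes that this curve reaches the classical value 2 [3] with a vertical tangent, although at $\kappa=0$ a single negative label forces $V'=0$. This suggests asking what happens inside the jump: *how small can the threshold be, if a given labelled set is to be stored?*

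The answer involves the following laws. Let $s_{\min}$ be the least singular value of an $n\times(n-k)$ standard Gaussian matrix. For fixed $k\ge0$, the variable $ns_{\min}^2$ converges in law as $n\to\infty$ to a variable $\Lambda_k$, and

$$
\frac{k^2/4-\Lambda_k}{(k/2)^{4/3}}\Longrightarrow \mathrm{TW}_1\qquad(k\to\infty), \tag{2}
$$

the GOE Tracy–Widom law [4, Theorems 1 and 3]. The distribution function $F_k$ of $\Lambda_k$ is continuous, and $F_0(y)=1-e^{-y/2-\sqrt y}$ [5].

Fix the labels, suppose that $N=m+k\ge m$ of them are negative, and set

$$
\bar Q=\frac2\pi-\frac{k}{2N},\qquad \hat\kappa=N^2\bar Q\,\kappa_-,\qquad \varepsilon=\frac kN+\frac{\log N}{N^{1/4}},\qquad L=\log\frac1\varepsilon .
$$

**Theorem 1.** *For every $B\ge1$ there are $C,\varepsilon_0>0$ such that, along any sequence with $m\to\infty$, $p\le BN$, $\kappa_+\le B\kappa_-$, $\varepsilon\le\varepsilon_0$ and $0<\kappa_-\le\varepsilon^2$,*

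$$
F_k\big(\hat\kappa(1-C\varepsilon^2L^3)\big)-o(1)\le\mathbb P(V'>0)\le F_k\big(\hat\kappa(1+C\varepsilon^2)\big)+o(1).
$$

The range $\kappa_-\le\varepsilon^2$ contains the transition, which for $1\ll k\ll N$ lies near $\kappa_-=\frac\pi8(k/N)^2$.

**Corollary.** *Let $m\to\infty$ with $p\le BN$ and $\kappa_+\le B\kappa_-$.*

*(i) If $k$ is fixed and $\kappa_-=y/m^2$ with $y>0$, then $\mathbb P(V'>0)\to F_k(2y/\pi)$. For $k=0$ the limit is $1-e^{-y/\pi-\sqrt{2y/\pi}}$.*

*(ii) If $k\to\infty$, $k\le m^{3/4}/\log^8m$ and $\hat\kappa=k^2/4+y(k/2)^{4/3}$, then $\mathbb P(V'>0)\to\mathbb P(\mathrm{TW}_1\ge-y)$.*

These statements are conditional on the labels. For independent fair labels and $p/m\to\alpha$, let $\underline\alpha$ be the supremum of the loads at which $\mathbb P(V'>0)\to1$, and $\overline\alpha$ the infimum of those at which it tends to 0.

**Theorem 2.** *For every $B\ge1$ there is $C$ such that, if $\kappa_+\le B\kappa_-$ and $\kappa_->0$ is small enough,*

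$$
\alpha_{\rm RS}-C\kappa_-^{3/2}\log^3\frac1{\kappa_-}\le\underline\alpha\le\overline\alpha\le\alpha_{\rm RS}-\frac{\kappa_-^{3/2}}C .
$$

*In particular, both capacities equal*

$$
2+4\sqrt{\frac{2\kappa_-}\pi}+\Big(\frac{16}\pi-2\Big)\kappa_-+O\Big(\kappa_-^{3/2}\log^3\frac1{\kappa_-}\Big).
$$

The closest earlier results are the following.

- Replica symmetry breaking in the model without labels was found by replica methods in [6]. Stojnic [7] used Gaussian comparison to show that the RS capacity of the negative perceptron is an upper bound, and to lower that bound. Section V B uses a version of his device.
- Variational formulas for the free energy of spherical perceptrons have recently been proved, see [8] and the account in [9], which includes random activations. They concern the exponential order at fixed load and activation, and do not resolve the windows of the Corollary. I do not use them.
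- Altschuler [10] proved concentration of the critical margin in random feasibility problems. Free-energy fluctuations have been related to random matrices for the spherical spin glass [11], and for even perceptrons in their second-moment regime [12]. I know of no earlier edge law for the SAT/UNSAT transition of a perceptron.
- With no positive labels, $V'>0$ says that the polytope $\operatorname{conv}\{\pm\mathbf i^\mu\}$ has inradius below $\sqrt{\kappa_-}$. The classical estimates for this inradius [13] hold up to constants. The Corollary gives its limit laws when $N$ is close to $m$.

The factor $2/\pi$ has a simple origin. It is the squared overlap between a Gaussian vector, here the least singular vector of the negative inputs, and its vector of signs, as in the spectral rounding of [14]. The work consists in making this rounding accurate to second order.

## II. A Gaussian representation of the constraints

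In Sections II–IV I work along a sequence as in Theorem 1, and "w.h.p." means with probability tending to one. Constants $C$ depend only on $B$ and may change from line to line. I take $\varepsilon_0$ small, so that $L$ is large. Put

$$
c=\sqrt{2/\pi},\qquad K=N\varepsilon\ge k,\qquad \omega=N^{-1/2}\log^2N\le\varepsilon^2,
$$

and note that $L\le\log N$.

Let the rows of $G$ and $\Gamma$ be the inputs with negative and positive labels, respectively. After rescaling the weights, $V'>0$ is almost surely equivalent to the existence of $w\in\mathbb R^m$ with

$$
|w|^2=1/\kappa_-,\qquad \|Gw\|_\infty<1,\qquad |(\Gamma w)_\mu|>\sqrt{\kappa_+/\kappa_-}\quad\text{for all }\mu. \tag{3}
$$

I will use Gordon's inequality [15]. Let the matrix $A$, the vectors $g,h$ and the scalar $\gamma$ be independent and standard Gaussian. If $u,v$ range over compact sets and $\psi$ is continuous, then for every $r$

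$$
\mathbb P\Big(\min_u\max_v\big[u\cdot Av+\gamma|u||v|+\psi(u,v)\big]<r\Big)\le
\mathbb P\Big(\min_u\max_v\big[|v|\,g\cdot u+|u|\,h\cdot v+\psi(u,v)\big]<r\Big). \tag{4}
$$

The same holds with $\min_v$ in place of $\max_v$ (Slepian's inequality). Dropping the term in $\gamma$ costs a factor 2. Changing signs gives the corresponding upper bounds for $\max\min$ and $\max\max$.

The first step separates the spectrum from the geometry of the cube. It is a finite version of the decomposition of inverse Wishart measures into Gaussian components, carried out in the complex case in [16].

Take $n\ge N^{10}$ and an $n\times(n-k)$ standard Gaussian matrix $X$. Its last $n-N$ rows have a kernel of dimension $m$. Restricted to this kernel, its first $N$ rows form an $N\times m$ standard Gaussian matrix, which I take to be $G$.

Let $\lambda_1<\dots<\lambda_{n-k}$ be the eigenvalues of $nX^\top X$. Choose $n$ so large that the distribution function of $\lambda_1$ is uniformly within $1/N$ of $F_k$. The left singular vectors of $X$ can be taken to form a Haar orthogonal matrix independent of the $\lambda_j$. Index its columns by $j=1-k,\dots,n-k$, those with $j\le0$ spanning $\ker X^\top$, and let $U$ consist of its first $N$ rows.

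Let $\Omega$ be positive definite, with $n\Omega^2$ an independent $N\times N$ Wishart matrix with $n$ degrees of freedom. By polar decomposition, $H=\sqrt n\,\Omega U$ is a standard Gaussian matrix independent of the $\lambda_j$. Moreover $\|\Omega-I\|\le N^{-3}$ w.h.p. Let $H_0$ consist of the columns $j\le0$ of $H$, and define

$$
a_j=\frac{\lambda_1}{\lambda_j},\qquad \xi(x)=\frac{H^\top x}N,\qquad Q(x)=\sum_{j\ge1}a_j\,\xi_j(x)^2 .
$$

Padding $\Omega x$ with zeros and inverting $X$ gives

$$
\Omega x\in\operatorname{range}G\iff H_0^\top x=0,\qquad\text{and then}\quad |G^{-1}\Omega x|^2=\frac{N^2Q(x)}{\lambda_1}. \tag{5}
$$

The negative labels thus lead to maximizing $Q$ on $[-1,1]^N\cap\ker H_0^\top$. The spectrum enters this problem through

$$
D_j(\eta)=\frac{a_j}{1+\eta-a_j},\qquad T(\eta)=\sum_{j\ge1}D_j(\eta).
$$

**Lemma 1.** *W.h.p., for all $\eta\ge\varepsilon^2$,*

$$
|T(\eta)-k/2|\le CK\sqrt\eta,\qquad \sum_{j\ge1}D_j(\eta)^2\le CK/\sqrt\eta .
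$$

*Proof.* I use a loop equation, as in [17], with a pole that follows $\lambda_1$. The ordered eigenvalues have density proportional to

$$
\prod_j\lambda_j^{(k-1)/2}e^{-\lambda_j/2n}\prod_{i<j}(\lambda_j-\lambda_i).
$$

Fix $\eta\in[\varepsilon^2,1]$ and put $E=\lambda_1/(1+\eta)$, so that $D_j=E/(\lambda_j-E)$ and $D_1=1/\eta$. Consider the vector field $\mathcal X=\sum_jh_j\partial_j$ with $h_j=\lambda_jD_j=E(1+D_j)$. It satisfies

$$
\partial_1h_1=\frac1\eta,\qquad \partial_jh_j=-D_j^2\quad(j\ge2),\qquad \frac{h_i-h_j}{\lambda_i-\lambda_j}=-D_iD_j .
$$

Write $\tau=T-k/2$ and $T_2=\sum_{j\ge2}D_j^2$. For bounded, locally Lipschitz $f$ with $\mathcal Xf$ bounded, integration by parts has no boundary terms and gives

$$
\mathbb E\big[f\,(\tau^2+T+T_2-\beta)\big]=2\,\mathbb E\,\mathcal Xf,\qquad
\beta=\frac{k^2}4-\frac{n-k+T}{n}E+\frac1{\eta^2}+\frac2\eta. \tag{6}
$$

Set $\lambda_*=(k^2/4-K^2\varepsilon^2)_+$ and $Y=(\lambda_*-\lambda_1)_+$. If $\lambda_*>0$, then $k\ge2N\varepsilon^2\to\infty$, and $K^2\varepsilon^2/k^{4/3}\ge(N\varepsilon^4)^{2/3}\to\infty$. Hence $Y=0$ w.h.p. by (2). Since $K\eta^{3/2}\ge N\varepsilon^4\ge\log^4N$, we have $\eta^{-2}\le K^2\eta$, and therefore $\beta\le Y+5K^2\eta$.

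Take $f=\exp(\pm\eta\tau/2-\eta^2Y)$. We have $\mathcal X\lambda_1=\lambda_1/\eta$ and

$$
0\le\mathcal XT=\sum_{j\ge2}D_j(1+D_j)(\eta^{-1}-D_j)\le\frac{T+T_2}\eta ,
$$

so $2\mathcal Xf\le f\,(T+T_2+K^2\eta)$. Equation (6) then yields

$$
K^2\eta\;\mathbb Ef\le\mathbb E\big[f\,(Y+7K^2\eta-\tau^2)_+\big].
$$

Where the integrand is nonzero, $|\tau|\le\sqrt Y+3K\sqrt\eta$. The integrand is therefore at most

$$
(Y+7K^2\eta)\,e^{2K\eta^{3/2}+\eta\sqrt Y/2-\eta^2Y}\le CK^2\eta\,e^{2K\eta^{3/2}} .
$$

Markov's inequality gives $\mathbb P(Y=0,\ |\tau|>6K\sqrt\eta)\le Ce^{-K\eta^{3/2}}$. A union bound over $\eta=2^\ell\varepsilon^2\le1$ proves the first claim at these points. It extends to all $\eta\ge\varepsilon^2$ because $T$ is positive and decreasing. The second claim follows from $\eta D_j(\eta)^2\le2[D_j(\eta)-D_j(2\eta)]$. ∎

In the next two sections I condition on a spectrum satisfying Lemma 1.

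## III. The UNSAT side

**Lemma 2.** *W.h.p., $Q(x)\le\bar Q+C\varepsilon^2$ for all $x$ in $\mathcal C=[-1,1]^N\cap\ker H_0^\top$.*

*Proof.* Let $b=N^{-1}\max_{x\in\mathcal C}g\cdot x\ge0$, with $g$ an independent Gaussian vector. I first show that w.h.p.

$$
b^2\le c^2-k/N+C\varepsilon^2. \tag{7}
$$

For $k=0$ this follows from $b=\|g\|_1/N$. Otherwise put $s=c^{-1}\sqrt{k/N}$ and $r=k/(cN)$, and note that

$$
Nb\le\max_{x\in[-1,1]^N}\min_{|y|=s}\,[g\cdot x+x\cdot H_0y].
$$

By (4), it suffices to bound $\max_x[(g+sg')\cdot x-s|h||x|]$, where $g'\in\mathbb R^N$ and $h\in\mathbb R^k$ are Gaussian. W.h.p. $|h|\ge\sqrt k-\log N$, and on the cube $|x|\ge|x|^2/\sqrt N$. With $\tilde g=g+sg'$, this maximum is thus at most

$$
\sum_i\max_{|x_i|\le1}(\tilde g_ix_i-rx_i^2)+\sqrt N\log N\le\sum_i\big(|\tilde g_i|-r+r\mathbf 1_{|\tilde g_i|<2r}\big)+\sqrt N\log N .
$$

By Chebyshev's inequality, w.h.p. $b\le c\sqrt{1+s^2}-r+C\varepsilon^2\le c-k/(2cN)+C\varepsilon^2$. This gives (7).

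Next, $\sqrt{Q(x)}$ is the maximum of $x\cdot Hz/N$ over vectors $z$ supported on $j\ge1$ with $\sum_jz_j^2/a_j\le1$. Condition on $H_0$ and apply Slepian's inequality. It then suffices to bound $b|z|+|h\cdot z|/\sqrt N$, for a new Gaussian vector $h$. Since $1+1/D_j=(1+\eta)/a_j$, the Cauchy–Schwarz inequality gives

$$
\Big(b|z|+\frac{|h\cdot z|}{\sqrt N}\Big)^2\le(1+\eta)\Big(b^2+\frac1N\sum_jD_j(\eta)h_j^2\Big).
$$

At $\eta=\varepsilon^2$, Lemma 1 shows that the sum has mean $k/2+O(N\varepsilon^2)$ and variance $O(N)$. Together with (7), this proves the lemma. ∎

If (3) has a solution $w$, then $x=\Omega^{-1}Gw$ lies in $\ker H_0^\top$ and has $\|x\|_\infty\le1+N^{-2}$. By (5) and Lemma 2, $\lambda_1\le\hat\kappa(1+C\varepsilon^2)$, outside an event of vanishing probability. This is the upper bound of Theorem 1.

## IV. The SAT side

### A. Negative labels

Set $\delta=\varepsilon L^{3/2}$. I construct a nearly optimal vector that leaves slack in some constraints. The slack will be spent on the positive labels.

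**Lemma 3.** *W.h.p. there is $w_0$ such that $\|Gw_0\|_\infty<1$, at least $N\delta/4$ entries of $Gw_0$ have modulus at most $2/3$, and*

$$
|w_0|^2\ge\frac{N^2\bar Q}{\lambda_1}(1-C\delta^2).
$$

*Proof.* The construction uses Bolthausen's conditioning [18] and, like the algorithms of [19], proceeds by increments. Each increment has its own regularization, which is what makes the loss quadratic in $\varepsilon$.

*Step 1: the iteration.* Let $\phi(y)=\max(-1,\min(1,y/\delta))$, acting entrywise on vectors, and let $c_\delta=\mathbb EZ\phi(Z)=c-O(\delta^2)$. Put $J=\lceil2\log_2(1/\varepsilon)\rceil$ and $\eta_\ell=(2^\ell L\varepsilon)^2$. Let $R_\ell$ be the diagonal matrix with entries

$$
-1\quad(j\le0),\qquad 0\quad(j=1),\qquad D_j(\eta_\ell)\quad(j\ge2).
$$

Take an $N\times n$ matrix $A$ and vectors $\gamma_0,\dots,\gamma_J\in\mathbb R^n$, all independent and standard Gaussian. Starting from $x^{-1}=0$ and $y^0=0$, define for $\ell=0,\dots,J$

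$$
c_\delta z^\ell=y^\ell+\sqrt{c_\delta^2-|y^\ell|^2}\;e_1,\qquad x^\ell=\phi(Az^\ell),
$$

$$
\zeta^\ell=\mathcal G(x^\ell-x^{\ell-1}),\qquad y^{\ell+1}=y^\ell+R_\ell\zeta^\ell .
$$

Here $e_1$ is the basis vector of index $j=1$, and

$$
\mathcal Gx=\frac1N\sum_i(f_i\cdot x)\gamma_i ,
$$

where $f_0,f_1,\dots$ come from Gram–Schmidt applied to $x^0,x^1,\dots$. At a degenerate step, $f_\ell$ is any unit vector orthogonal to its predecessors. Only $i\le\ell$ contribute to $\zeta^\ell$. If $|y^\ell|>c_\delta$, set $z^\ell=e_1$; w.h.p. this will not occur.

The unit vector $z^\ell$ belongs to

$$
\mathcal E_\ell=\operatorname{span}\{e_1,\ R_i\gamma_{i'}:\ i,i'<\ell\}.
$$

These spaces have dimension at most $CL^2$ and are independent of $A$. Let $\Pi_\ell$ be the orthogonal projection on $\mathcal E_\ell$, and set

$$
H=A+\sum_{\ell=0}^Jf_\ell\,(\gamma_\ell-A^\top f_\ell)^\top(I-\Pi_\ell). \tag{8}
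$$

This matrix is standard Gaussian. Indeed, let $P_\ell$ project on the orthogonal complement of $f_0,\dots,f_{\ell-1}$, and let $\Pi_{-1}=0$. Then $H$ is the sum of the blocks

$$
P_\ell A(\Pi_\ell-\Pi_{\ell-1}),\qquad f_\ell\gamma_\ell^\top(I-\Pi_\ell)\qquad(\ell=0,\dots,J),
$$

and of $P_{J+1}A(I-\Pi_J)$. Reveal $A\Pi_0,\gamma_0,A\Pi_1,\gamma_1,\dots$ in this order. Given the past, each block is standard Gaussian on a subspace determined by the past. These subspaces are orthogonal and span all matrices, so successive conditioning gives the Gaussian characteristic function. I may therefore use (8) as a realization of $H$.

*Step 2: uniform estimates.* W.h.p., for all unit vectors $z,v\in\mathcal E_J$,

$$
\begin{gathered}
\big|N^{-1}Av\cdot\phi(Az)-c_\delta\,v\cdot z\big|\le\omega,\\
N^{-1}\sum_i\mathbf 1_{|(Az)_i|\le2\delta}\big(1+(Av)_i^2\big)\le C\delta,\\
\#\{i:|(Az)_i|\le\delta/2\}\ge N\delta/4 .
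\end{gathered} \tag{9}
$$

To see this, condition on the $\gamma_i$ and replace the indicators by $O(1/\delta)$-Lipschitz approximations. For fixed $z,v$, Bernstein's inequality bounds the probability of a deviation $\omega/2$ from the mean by $2e^{-\log^4N/C}$. An $N^{-3}$-net of pairs $(z,v)$ has at most $e^{C\log^3N}$ points, and suffices because the rows of $A\Pi_J$ have norm at most $\log^2N$ w.h.p.

For a deterministic symmetric matrix $M$, the array $(\gamma_i^\top M\gamma_{i'})_{i,i'}$ differs from $(\operatorname{tr}M)I$ by a matrix of mean squared Frobenius norm at most $CL^2\|M\|_F^2$. Apply Markov's inequality to the $O(L)$ matrices $R_0$, $R_\ell^2$ and $R_0-R_\ell$. W.h.p., for each of them and all $x\in\operatorname{span}(f_i)$,

$$
(\mathcal Gx)^\top M\,\mathcal Gx=\frac{|x|^2}N\Big[\frac{\operatorname{tr}M}N+O\Big(\frac{\omega\|M\|_F}{\sqrt N}\Big)\Big]. \tag{10}
$$

*Step 3: the increments decay.* I claim that

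$$
|R_\ell\zeta^\ell|^2\le C4^{-\ell}/L,\qquad |z^{\ell+1}-z^\ell|\le2^{-\ell-1}, \tag{11}
$$

where $z^{J+1}$ is defined from $y^{J+1}$ in the same way. Assume this for all smaller indices. Integrate $\phi'$ along the segment from $z^{\ell-1}$ to $z^\ell$, and use the second line of (9) and $|\phi|\le1$. This gives

$$
\frac{|x^\ell-x^{\ell-1}|^2}N\le C\min\big(2^{-\ell},\,4^{-\ell}/\delta\big), \tag{12}
$$

which is trivial for $\ell=0$.

Put $v_\ell=\varepsilon+2^{-\ell}/L$. Lemma 1 gives $\operatorname{tr}R_\ell^2\le CNv_\ell$, and $\omega\|R_\ell\|\le\varepsilon^2(1+1/\eta_\ell)\le v_\ell$. By (10) and (12),

$$
|R_\ell\zeta^\ell|^2\le Cv_\ell\min(2^{-\ell},4^{-\ell}/\delta)\le C4^{-\ell}(\varepsilon/\delta+1/L).
$$

This is the first bound in (11), with a constant independent of $\ell$. It implies $|y^{\ell+1}|\le C/\sqrt L$. The second bound follows because $L$ is large.

*Step 4: the value.* Write $x=x^J$, $y=y^{J+1}$ and $\zeta=\mathcal Gx=\sum_\ell\zeta^\ell$. From (8),

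$$
H^\top f_\ell-\Pi_JA^\top f_\ell-\gamma_\ell=-(\Pi_J-\Pi_\ell)A^\top f_\ell-\Pi_\ell\gamma_\ell .
$$

Given the $\gamma_i$, the vector $f_\ell$ depends on $A$ only through $A\Pi_\ell$. Also, $\Pi_\ell$ is independent of $\gamma_\ell$. The right side therefore has mean squared norm at most $CL^2$, and w.h.p. the sum of these squared norms over $\ell$ is at most $\log^4N$. With (9) and (11), this gives

$$
\xi(x)=c_\delta z^{J+1}+\zeta+O(\varepsilon^2)
$$

in Euclidean norm. Moreover $\zeta_1^2\le N^{-1}\sum_\ell(\gamma_\ell)_1^2\le\omega^2$ w.h.p. Thus $\xi(x)$ is within $C\varepsilon^2$ of the vector $\bar\xi$ with

$$
\bar\xi_1=\sqrt{c_\delta^2-|y|^2},\qquad \bar\xi_j=y_j+\zeta_j\quad(j\ne1).
$$

For $j\le0$ we have $y_j=-\zeta_j$, so $|H_0^\top x|\le CN\varepsilon^2$.

For $j\ge2$, use the scalar identity

$$
a(y+\zeta)^2-(1+\eta)y^2=(1+\eta)D\zeta^2-(1+\eta-a)(y-D\zeta)^2,\qquad D=\frac a{1+\eta-a},
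$$

at $\eta=\eta_0$. It yields

$$
\sum_{j\ge1}a_j\bar\xi_j^2\ge c_\delta^2+\zeta^\top R_0\zeta-\sum_{j\ge2}(1+\eta_0-a_j)(y-R_0\zeta)_j^2. \tag{13}
$$

By Lemma 1, $\operatorname{tr}R_0=T(\eta_0)-\eta_0^{-1}-k=-k/2+O(NL\varepsilon^2)$ and $\|R_0\|_F^2\le CN$. By (9), $|x|^2/N=1-O(\delta)$. Hence (10) gives

$$
\zeta^\top R_0\zeta=-\frac k{2N}+O(\delta^2).
$$

For the last term of (13), note that $y-R_0\zeta=\sum_\ell(R_\ell-R_0)\zeta^\ell$ and $0\le(1+\eta_0-a_j)(R_0-R_\ell)_{jj}\le1$. Lemma 1 gives $\operatorname{tr}(R_0-R_\ell)\le CN2^\ell L\varepsilon^2$, and $\|R_0-R_\ell\|_F^2\le CN$. By (10) and (12), that term is at most

$$
(J+1)\sum_\ell(\zeta^\ell)^\top(R_0-R_\ell)\zeta^\ell\le C(J+1)^2L\varepsilon^2\le C\delta^2 .
$$

Since $a_j\le1$, it follows that $Q(x)\ge\bar Q-C\delta^2$.

*Step 5: exact feasibility.* By (4), w.h.p. $\|H_0v\|_1\ge N|v|/2$ for all $v\in\mathbb R^k$, since the comparison value is at least $\|g\|_1-\sqrt N|h|$ with $h\in\mathbb R^k$. By duality there is $u$ with

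$$
H_0^\top(x+u)=0,\qquad \|u\|_\infty\le C\varepsilon^2 .
$$

Also $\sum_ja_j\le2T(1)\le CK$. Slepian's inequality then shows that the matrix with columns $\sqrt{a_j}\,He_j$, $j\ge1$, has norm at most $3\sqrt N$ w.h.p. Hence $\sqrt{Q(u)}\le C\varepsilon^2$.

The existence of such a vector $x+u$ is a property of $H$ and the spectrum, so I can return to the realization of Section II. By (5) and the last line of (9), the vector $w_0=(1-C\varepsilon^2)G^{-1}\Omega(x+u)$ has the required properties. ∎

### B. Positive labels

Suppose that $\lambda_1\le\hat\kappa(1-C\delta^2)$, with the constant of Lemma 3. Shrink $w_0$ so that $|w_0|=1/t$, where $t=\sqrt{\kappa_-}\le\varepsilon$. If there are no positive labels, (3) is solved. Otherwise choose a set $S$ of $s=\lfloor N\delta/4\rfloor$ indices with $|(Gw_0)_i|\le2/3$. Both $w_0$ and $S$ are independent of $\Gamma$. Define

$$
W_S=\{v:(Gv)_i=0\text{ for }i\notin S\},\qquad W=W_S\cap w_0^\perp,
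$$

$$
\mathcal P=\{v\in W:\ \|Gv\|_\infty\le\tfrac14,\ |v|\le1\}.
$$

Here $\dim W_S=s-k$, so $s/2\le\dim W\le s$.

I first show that $\mathcal P$ is wide, by an argument from discrepancy theory [20]. For a fixed set $S$, the space $W_S$ is independent of the rows indexed by $S$. There are at most $e^{CsL}$ such sets. By a chi-squared tail bound, w.h.p. for every $S$ all these rows have projections on $W_S$ of squared norm at most $CsL$.

Šidák's inequality [21] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For a large constant $C_1$, the convex set

$$
\mathcal K=\{v\in W:\|Gv\|_\infty\le C_1\sqrt{sL}\}
$$

therefore has Gaussian measure at least $e^{-s/200}$ in $W$. By Gaussian concentration, a standard Gaussian $h\in W$ is w.h.p. within $\sqrt s/5$ of $\mathcal K$. Its nearest point $h'\in\mathcal K$ then satisfies $|h'|\le|h|\le2\sqrt s$ and $h\cdot h'\ge s/3$. Since $h'/(4C_1\sqrt{sL})\in\mathcal P$, w.h.p.

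$$
\max_{v\in\mathcal P}h\cdot v\ge\frac1C\sqrt{\frac sL}\ge\frac{L^{1/4}}{C}\sqrt{N\varepsilon}. \tag{14}
$$

Now change the signs of the rows of $\Gamma$ so that $(\Gamma w_0)_\mu\ge0$. This does not affect (3). The restriction of $\Gamma$ to $W$ remains standard Gaussian and independent of $\Gamma w_0$. I look for $v\in\mathcal P$ with

$$
(\Gamma v)_\mu\ge b_\mu:=2\sqrt B-\tfrac12(\Gamma w_0)_\mu\qquad\text{for all }\mu. \tag{15}
$$

If there is none, convex separation gives

$$
\min_{u\ge0,\,|u|=1}\ \max_{v\in\mathcal P}\ u\cdot(\Gamma v-b)<0 .
$$

The corresponding comparison value in (4) is at least

$$
\max_{v\in\mathcal P}h\cdot v-\Big[\sum_\mu(b_\mu+|g_\mu|)_+^2\Big]^{1/2}.
$$

The variables $(\Gamma w_0)_\mu$ are independent, with density at most $t$. The sum thus has mean and variance at most $Cpt\le CN\varepsilon$, and is at most $CN\varepsilon$ w.h.p. By (14) the comparison value is positive w.h.p., so (15) has a solution $v$ w.h.p.

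For $r\in[\frac12,1]$, the vector $rw_0+v$ satisfies all the inequalities of (3). Its squared norm $r^2/t^2+|v|^2$ is below $1/t^2$ at $r=\frac12$ and at least $1/t^2$ at $r=1$. Some $r$ therefore solves (3). Since $\delta^2=\varepsilon^2L^3$, Theorem 1 is proved. ∎

Part (i) of the Corollary follows from the continuity of $F_k$. In part (ii), $\varepsilon^2L^3\le CN^{-1/2}\log^5N=o(k^{-2/3})$, so the errors in Theorem 1 are negligible on the scale of (2). ∎

## V. Capacity at small threshold

Fix a small $t=\sqrt{\kappa_-}$ and let $p/m\to\alpha$. I condition on the labels, each sign occurring $(\alpha/2+o(1))m$ times. The denominator of (1) is

$$
\nu=1-2ct+t^2+O(t^3), \tag{16}
$$

which gives the expansion in Theorem 2 once the two bounds are proved. The inequality $\underline\alpha\le\overline\alpha$ holds because removing patterns preserves solutions.

### A. Lower bound

We have $k/N\to d=1-2/\alpha$ and, for $d>0$,

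$$
\frac{\hat\kappa}{k^2/4}\longrightarrow\frac{4t^2(c^2-d/2)}{d^2}.
$$

At $\alpha=\alpha_{\rm RS}$, Eq. (16) gives $d=d_0=2ct-t^2+O(t^3)$, and this ratio is $1+O(t^2)$. Take instead $d=d_0[1-C_2t^2\log^3(1/t)]$. For $C_2$ large, the ratio still exceeds 1 after multiplication by $1-C\varepsilon^2L^3$. Moreover $t<d$ and $p\le3N$ for large $m$, so Theorem 1 applies.

By (2), $\Lambda_k/(k^2/4)\to1$ in probability, and hence $\mathbb P(V'>0)\to1$. The corresponding load is $\alpha_{\rm RS}-O(t^3\log^3(1/t))$.

### B. Failure of the replica-symmetric formula

Let $\Sigma$ be the squared distance from a Gaussian vector in $\mathbb R^p$ to the set of outputs allowed for unit weights. A negative label contributes a copy of $(|Z|-t)_+^2$, and a positive label a copy of $(\sqrt{\kappa_+}-|Z|)_+^2$.

Write the distance from the actual outputs to this set as a maximum over unit vectors, and minimize it over the weights. The result is zero if $V'>0$. Apply (4) while keeping $\gamma$, and exhaust the allowed set by compact sets. This gives

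$$
\mathbb P(V'>0)\;\mathbb P(\gamma<-y\sqrt m)\le\mathbb P\big(\sqrt\Sigma\le|h|-y\sqrt m\big), \tag{17}
$$

with $h\in\mathbb R^m$ Gaussian and independent of $\Sigma$. I take

$$
y=t/4,\qquad \alpha=\alpha_{\rm RS}(1-t^3/2048),
$$

and show that the right side of (17) decays in $m$ at an exponential rate larger than $y^2/2$.

Let $Y$ be the sum of one contribution of each kind, taken independent, so that $\mathbb EY=\nu$. Its moments agree with those of $(|Z|-t)^2$ up to $O(t^3)$. Using $\mathbb E|Z|^3=2c$ and $\mathbb E|Z|^5=8c$, its second, third and fourth cumulants are

$$
2\nu-(4c^2-2)t^2+O(t^3),\qquad 8\nu-2ct+O(t^2),\qquad 48\nu+O(t).
$$

A chi-squared variable of mean $\nu$ has cumulants $2\nu$, $8\nu$ and $48\nu$. Thus, for $0\le b\le t/2$,

$$
\log\mathbb Ee^{-bY}+\frac\nu2\log(1+2b)=-(2c^2-1)t^2b^2+\frac c3tb^3+O(t^5)\le-\frac{t^2b^2}8+Ct^5,
$$

because $2c^2-1-c/6>1/8$.

Let $I(r)=(r^2-1)/2-\log r$. For $0\le u\le y$, apply Chernoff's bound with $1+2b=(1-u)^{-2}$, so that $u\le b\le t/2$. Since $\alpha\nu/2=1-t^3/2048$ and $1\le\alpha/2\le2$,

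$$
-\frac1m\log\mathbb P\big(\sqrt{\Sigma/m}\le1-u\big)\ge I(1-u)+\frac{t^2u^2}8-\frac{t^4}{4096}-Ct^5-o(1).
$$

Also $\mathbb P(|h|\ge r\sqrt m)\le e^{-mI(r)}$ for $r\ge1$. Split the event in (17) according to the value of $\sqrt{\Sigma/m}$, using a fine partition of $[1-y,1]$ and the two outer intervals. Its rate is then at least

$$
\min_{0\le u\le y}\Big[I(1-u)+I(1+y-u)+\frac{t^2u^2}8\Big]-\frac{t^4}{4096}-Ct^5. \tag{18}
$$

With $q=(1-u)(1+y-u)$,

$$
I(1-u)+I(1+y-u)=\frac{y^2}2+(q-1-\log q)\ge\frac{y^2}2 .
$$

If $u\ge y/4$, then $t^2u^2/8\ge t^4/2048$. If $u<y/4$, then $q-1\ge y/4$, so $q-1-\log q\ge y^2/64\ge t^4/2048$. In both cases (18) is at least $y^2/2+t^4/4096-Ct^5$, which exceeds $y^2/2$ for small $t$.

By (17), $\mathbb P(V'>0)$ tends to zero exponentially at this load. This completes the proof of Theorem 2. ∎

The theorems leave open the power of the logarithm in the correction to (1), and the fluctuations for $k$ of order $m^{3/4}$ and beyond. The proofs use rotation invariance and real Gaussian comparison, so they make no statement about binary or complex inputs.
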